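# NONPARAMETRIC QUASI-LIKELIHOOD WITH ROUGH OR VANISHING VARIANCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiou and Müller showed that quasi-likelihood estimation loses no efficiency when an unknown variance function is smooth and bounded away from zero. We determine how irregular this function may be. The design is nonrandom, the number of predictors is fixed, and the link is known, increasing and has a slope satisfying a continuity condition. Let $V_n$ be a known bound on the total variation of the logarithm of the standard deviation function, whose values may range from $e^{-n}$ to $e^n$. Suppose the leverages under the true weights are $O(1/n)$ and the standardized errors have bounded moments of order $q>2$. Then the efficiency of the known-variance estimator is attained uniformly if $V_n=o(n^{(q-2)/(2q-2)}\log n)$. For $V_n\le n^{1-c}$, the error in known-variance standard errors is of order at most $1+\sqrt n\{V_n/(n\log n)\}^{1-1/q}$. The threshold rises to $V_n=o(n)$ if the variances lie between known positive bounds, or if the errors are symmetric and the slope of the link lies between positive bounds. Both thresholds and the rate are sharp, already for the identity link with two or more coefficients. Under design conditions, the results also cover a variance function with a zero of order at most one at an unknown location, where the efficient rate can be $(n\log n)^{-1/2}$.

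*AMS subject classifications.* 62J12, 62G20, 62C20.

*Key words and phrases.* Variance function, adaptive estimation, total variation, leverage, minimax rate, efficiency.

**1. Introduction.** The quasi-likelihood method of Wedderburn (1974) requires a link function and a variance function. Chiou and Müller (1999, Theorem 4.2) showed that the second need not be known. Smoothing squared residuals against fitted means gives regression estimates with the same limiting distribution as under the true variance function. We call this property oracle efficiency. Their assumptions include a twice continuously differentiable variance function bounded away from zero, more than four error moments, bounded predictors and a smooth design density for the means.

Results of this type go back to Carroll (1982). For independent and identically distributed data, Robinson (1987) removed the smoothness assumption. His theorem concerns one fixed distribution with variance bounded away from zero. Unknown links and more general index structures were treated by Chiou and Müller (1998) and Lian, Liang and Carroll (2015), under smoothness conditions. Recent work on very unequal variances, such as Baby, Das, Nagaraj and Netrapalli (2023) for multiplicative noise and Compton and Schramm (2026) for unstructured variances, studies rates of convergence rather than the oracle limit law. We know of no earlier necessary and sufficient condition on the roughness of the variance function for uniform oracle efficiency.

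Two difficulties arise when the classical assumptions are dropped. First, the variance function may change on a scale much finer than the error of the fitted means, so that these no longer identify which observations have similar variances. Second, a few observations with grossly underestimated variances can ruin a weighted estimator.

In this paper we address the first difficulty by searching over all orderings of the data by a linear index and checking the residuals locally. For the second, we screen the observations sequentially and bound the influence of those that remain. Let $h_i$ be the leverages under the true weights, and let $V_n$ bound the total variation of the log standard deviation. If the standardized errors have $q>2$ bounded moments, and no $n^{o(1)}$ observations carry a nonvanishing share of the information, we obtain oracle efficiency under the condition

$$\Big(1+\frac{V_n}{\log n}\Big)^{q-1}\sum_{i=1}^n h_i^{q/2}\to0. \tag{1.1}$$

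For $V_n=O(\log n)$ this is just Lyapunov's condition for the oracle. For leverages of order $1/n$ and $q=4$ it reads $V_n=o(n^{1/3}\log n)$, and this cannot be improved. The theorem of Chiou and Müller has $V_n=O(1)$. Our estimator differs from theirs, and unlike them we assume that the link is strictly monotone.

The model is described in Section 2 and the estimators in Section 3. Section 4 contains the accuracy of the variance estimates (Theorem 4.1), oracle efficiency (Theorem 4.2), and matching upper and lower bounds (Theorems 4.3 and 4.4). Tuning constants are discussed in Section 5, and variance functions with a zero in Section 6. The remaining proofs are in Section 7.

**2. The quasi-likelihood model.** The dimension $p$ and the link $g$ are fixed. The predictors $x_i\in\mathbb R^p$ are nonrandom. They, the parameter $\beta$, the variance function $\sigma^2(\cdot)$ and the error laws may all change with $n$.

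(M1) $Y_i=\mu_i+\sigma_ie_i$ for $1\le i\le n$, where $\mu_i=g(\eta_i)$, $\eta_i=x_i^T\beta$ and $\sigma_i=\sigma(\mu_i)$. The $e_i$ are independent, $Ee_i=0$, $Ee_i^2=1$, and the $e_i^2$ are uniformly integrable over $i$ and $n$.

(M2) $e^{-n}\le\sigma_i\le e^n$. There is a function $f_n$ with total variation at most $V_n$, where $1\le V_n\le n$, such that $\max_i|f_n(\mu_i)-\log\sigma_i|\to0$.

A fixed positive continuous variance function on a compact range of means satisfies (M2) for any $V_n\to\infty$. Continuity is not required, however.

(M3) The link is continuously differentiable on $\mathbb R$ with $g'>0$. There is a function $\omega$, with $\omega(u)\to0$ as $u\to0$, such that

$$|g'(t)/g'(\eta_i)-1|\le\omega(u)\quad\text{whenever}\quad |t-\eta_i|\le u\sigma_i/g'(\eta_i).$$

The displayed condition always holds for the identity link. It holds for any link with continuous positive derivative when the $\eta_i$ and $\sigma_i$ are bounded, and for $g=\exp$ when the $\sigma_i/\mu_i$ are bounded.

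(M4) With $d_i=g'(\eta_i)x_i/\sigma_i$, the quasi-information matrix $\Sigma_n=\sum_i d_id_i^T$ is nonsingular.

The *oracle* is $\beta+\Sigma_n^{-1}\sum_id_ie_i$. This is the linearization of the quasi-likelihood estimator with known variances. For the identity link it is weighted least squares with the true weights. Its covariance $\Sigma_n^{-1}$ is the benchmark of Chiou and Müller (1999). This benchmark ignores any additional information about $\beta$ in the variances; compare Wefelmeyer (1996).

Let $h_i=d_i^T\Sigma_n^{-1}d_i$, so that $\sum_i h_i=p$. Let $H(m)$ be the sum of the $\min(\lceil m\rceil,n)$ largest $h_i$, and put

$$\kappa=1+V_n/\log n,\qquad K=\log n+V_n\log(en/V_n),\qquad \Lambda=\sum_ih_i^{q/2}.$$

We consider three alternative conditions.

(M5a) $\sup_{n,i}E|e_i|^q<\infty$ for some $q>2$, $\kappa^{q-1}\Lambda\to0$, and $H(n^{\epsilon_n})\to0$ for every sequence $\epsilon_n\to0$.

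(M5b) The $e_i$ are symmetric, $\sup g'/\inf g'<\infty$, and $H(K)\to0$.

(M5c) $\sigma_-\le\sigma_i\le\sigma_+$ for positive constants $\sigma_-,\sigma_+$, with $\sigma_-$ known, and $H(K)\to0$.

None of these requires a design density, bounded predictors or convergence of $\Sigma_n/n$.

**3. Variance function estimation and the quasi-score.** Write $\psi_c(u)=\max\{-c,\min(u,c)\}$. Form a set $F$ by including each index with probability $1/2$, independently of everything else. We estimate all $n$ variances from the responses in $F$ and use them to weight the responses outside $F$. The roles are then exchanged, as in Schick (1986).

*Variance estimates.* For $\lambda>0$, let $\mathcal S(\lambda)$ be the finite set of vectors $s=(s_1,\dots,s_n)$ of the form

$$\log s_i=\varphi(x_i^Ta),$$

where $a\in\mathbb R^p$ is arbitrary, and $\varphi$ takes values in $\lambda\mathbb Z\cap[-2n,2n]$ and has total variation at most $3V_n$. Choose sequences $\delta,T>0$ and set

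$$m=T^4\delta^{-4}K,\qquad N=44m/\delta.$$

(K1) $\delta\to0$ and $T\to\infty$. For large $n$, we have $N\le n$, $\max_iEe_i^21\{|e_i|>T/16\}\le\delta^2$ and $\max_i|f_n(\mu_i)-\log\sigma_i|\le\delta^2$.

A candidate is a pair $(b,s)\in\mathbb R^p\times\mathcal S(\delta^2)$. The index $a$ underlying $s$ is not tied to $b$. For a candidate $(b,s)$ and a rival candidate $(b',s')$, put

$$\rho_i=\frac{s_i'}{s_i},\qquad v_i=\frac{g(x_i^Tb')-g(x_i^Tb)}{\max(s_i,s_i')}.$$

The two disagree on the sets

$$\begin{aligned}
A_1&=\{i:\rho_i>1+\delta\},& A_2&=\{i:\rho_i\le1+\delta,\ v_i>\delta\},\\
A_3&=\{i:\rho_i\le1+\delta,\ v_i<-\delta\},& A_4&=\{i:\rho_i<1-2\delta,\ |v_i|\le\delta\}.
\end{aligned}$$

Let $r_i=\{Y_i-g(x_i^Tb)\}/s_i$. Call $(b,s)$ *acceptable* if, for every rival and each of the four sets $A$,

$$\max\Big\{\Big|\sum_{i\in A\cap F}\psi_T(r_i)\Big|,\ \Big|\sum_{i\in A\cap F}\{\psi_T^2(r_i)-1\}\Big|\Big\}\le\frac{\delta|A|}8+m. \tag{3.1}$$

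Let $(\tilde\beta,\hat s)$ be any measurably chosen acceptable candidate, and put $\tilde\mu_i=g(x_i^T\tilde\beta)$. The second sum in (3.1) is a local Pearson statistic. The construction combines multiresolution residual checks [Davies and Kovac (2001)] with estimation by pairwise tests [Birgé (2006)].

*Information matrix.* Put $\tilde d_i=g'(x_i^T\tilde\beta)x_i/\hat s_i$, and choose $L$ such that

(K2) $L/N\to\infty$ and $H(L)\to0$.

Start with all $n$ indices. As long as some remaining index $i$ has $\tilde d_i^T(\sum_j\tilde d_j\tilde d_j^T)^{-1}\tilde d_i>1/L$, where the sum is over the remaining indices, delete the first such index. Let $\hat\Sigma$ be the final sum. This is the outlier removal scheme of Dunagan and Vempala (2004).

*Screening, used in version (a) only.* Choose $M=n^\epsilon$, where $0<\epsilon\le1$ may depend on $n$. Let $\mathcal B$ consist of the empty set and the sets

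$$\{i:s_i>M^3\hat s_i\},\qquad s\in\mathcal S(\log M).$$

Give each $B\in\mathcal B$ the initial weight $W(B)=1$, and visit the indices $i\notin F$ in increasing order. Index $i$ *passes* if the sets containing it have at most a fraction $M^{-2}$ of the current total weight. Put $P_i=1$ if it passes and $P_i=0$ otherwise. Then compute $Z_i=1\{|Y_i-\tilde\mu_i|>2M\hat s_i\}$ and update

$$W(B)\leftarrow W(B)\,\frac{1+MP_iZ_i}{1+1/M}\qquad\text{for all }B\ni i. \tag{3.2}$$

The decision on index $i$ is thus made before $Y_i$ is seen. The rule is a weighted majority algorithm [Littlestone and Warmuth (1994)]. Trading many mistakes of one kind for few of the other is an idea from Helmbold, Littlestone and Long (2000).

*Estimating equation.* For $i\notin F$, set $\chi_i=0$ if $i$ was deleted. For the other $i\notin F$, define $\chi_i$ and a truncation level $\tau$ according to the version:

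- Version (a): $\chi_i=P_i$, and $\tau$ is specified below.
- Version (b): $\chi_i=1$ and $\tau=(NL)^{-1/4}$.
- Version (c): $\chi_i=1\{\hat s_i\ge\sigma_-/2\}$ and $\tau=\infty$.

With $c_i=\tau(\tilde d_i^T\hat\Sigma^{-1}\tilde d_i)^{-1/2}$, let

$$u_i(b)=\chi_i\tilde d_i\,\psi_{c_i}\Big(\frac{Y_i-g(x_i^Tb)}{\hat s_i}\Big). \tag{3.3}$$

This is a bounded influence score in the sense of Huber (1964) and Krasker and Welsch (1982). Define $u_i$ for $i\in F$ by exchanging the two halves. The nonparametric quasi-likelihood estimator (NQLE) $\hat\beta^*$ is any solution of

$$U^*(b):=\sum_{i=1}^nu_i(b)=0. \tag{3.4}$$

Each $u_i(b)$ is $x_i$ times a nonincreasing continuous function of $x_i^Tb$, so $U^*$ is the gradient of a concave function. If any step is undefined, put $\hat\beta^*=0$. The proofs show that this has probability tending to zero.

For version (a) we use two more conditions.

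(K3) For large $n$, $M\ge\log^2n$, $N\le\kappa M$ and $L\ge\kappa M^{12}$. Moreover, $\Lambda\tau^{2-q}\to0$.

(K4) $\Delta_n:=\kappa\tau\epsilon^{-2}+(\Lambda+\kappa M^{4q+1}L^{-q/2})\tau^{1-q}\to0$.

**4. Asymptotic properties.** The first result holds for every design. It bounds relative errors, so it remains informative where the variance is very small.

THEOREM 4.1. *Assume* (M1), (M2) *and* (K1), *and let $g$ be continuous and strictly increasing. With probability tending to one, an acceptable candidate exists, and*

$$|\log(\hat s_i/\sigma_i)|\le3\delta,\qquad|\tilde\mu_i-\mu_i|\le2\delta\sigma_i \tag{4.1}$$

*hold for all but at most $N$ of the indices $1,\dots,n$.*

The main result is the following.

THEOREM 4.2. *Assume* (M1)–(M4) *and one of* (M5a), (M5b), (M5c), *and use the corresponding version of the NQLE. There exist tuning sequences satisfying* (K1), (K2) *and, in version* (a), (K3) *and* (K4). *For any such sequences,*

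$$\Sigma_n^{1/2}(\hat\beta^*-\beta)=\Sigma_n^{-1/2}\sum_{i=1}^nd_ie_i+o_p(1)\to_DN_p(0,I). \tag{4.2}$$

COROLLARY 4.1. *Under the same assumptions, $\Sigma_n^{-1/2}\hat\Sigma\Sigma_n^{-1/2}\to_pI$, with $\hat\Sigma$ taken from either half. Hence $(\hat\beta^*-\beta)^T\hat\Sigma(\hat\beta^*-\beta)\to_D\chi_p^2$.*

To discuss sharpness, fix $g$, $\omega$, $q>2$, $0<\alpha\le1$ and a constant $C_0$, and put $\nu=\lfloor n^\alpha\rfloor$. Let $\mathcal P_n$ be the class of models satisfying (M1)–(M4) with

$$f_n(\mu_i)=\log\sigma_i,\qquad h_i\le C_0/\nu,\qquad E|e_i|^q\le C_0\qquad\text{for all }i.$$

Let $\mathcal P_n^b$ be the subclass with symmetric errors, considered only when $\sup g'/\inf g'<\infty$. Let $\mathcal P_n^c$ be the subclass with $1/C_0\le\sigma_i\le C_0$. Estimators may use the design and the quantities that define the class.

An estimator $\hat\beta$ is *uniformly oracle efficient* if $\Sigma_n^{1/2}(\hat\beta-\beta)\to_DN_p(0,I)$ along every sequence of models from the class. Define

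$$R_n^*=1+\sqrt\nu\,\Big(\frac{V_n}{\nu\log n}\Big)^{1-1/q}.$$

THEOREM 4.3. *With tuning that depends only on the class, the NQLE has the following properties.*

(i) *It is uniformly oracle efficient on $\mathcal P_n$ if*

$$V_n=o\big(\nu^{(q-2)/(2q-2)}\log n\big). \tag{4.3}$$

(ii) *If $V_n\le\nu^{1-c}$ for some $c>0$, then $\|\Sigma_n^{1/2}(\hat\beta^*-\beta)\|=O_p(R_n^*)$ uniformly on $\mathcal P_n$.*

(iii) *If $\alpha=1$ and $V_n=o(n)$, it is uniformly oracle efficient on $\mathcal P_n^b$ and on $\mathcal P_n^c$, in versions* (b) *and* (c) *respectively.*

THEOREM 4.4. *Let $p\ge2$, let $g$ be the identity, and let $C_0$ be sufficiently large, depending on $p$ and $q$.*

(i) *If* (4.3) *fails, no estimator is uniformly oracle efficient on $\mathcal P_n$.*

(ii) *If $V_n\le\nu^{1-c}$ for some $c>0$, there is a $c'>0$ with*

$$\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{\mathcal P_n}P\{\|\Sigma_n^{1/2}(\hat\beta-\beta)\|\ge c'R_n^*\}\ge1/4.$$

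(iii) *If $\alpha=1$ and $V_n/n\not\to0$, no estimator is uniformly oracle efficient on $\mathcal P_n^b$ or on $\mathcal P_n^c$.*

The exponent $1-1/q$ is familiar from mean estimation with contaminated data; see Steinhardt, Charikar and Valiant (2018). Our model has no contamination, since every observation has the correct mean. Theorems 4.3 and 4.4 show that an unknown variance function nevertheless costs as much as $V_n/\log n$ contaminated observations, and no more.

**5. Choice of the tuning constants.** We verify the existence statement in Theorem 4.2. By (M1) and (M2), the conditions of (K1) other than $N\le n$ can be met with $T^4\delta^{-5}$ diverging as slowly as we wish. The condition $N\le n$ follows from (K2), because $H(L)\ge p\min(L/n,1)$.

In versions (b) and (c), note that $H(uK)\le\lceil u\rceil H(K)$ for $u\ge1$. It therefore suffices to let $N/K$ and $L/N$ diverge slowly enough.

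In version (a), choose $a_n\to0$ with $a_n\ge1/\log n$ and $a_n^{2q-2}\ge\kappa^{q-1}\Lambda$, and take

$$\tau=a_n/\kappa,\qquad\epsilon=a_n^{1/4},\qquad L=\kappa^2M^{12}. \tag{5.1}$$

Then $M$ eventually exceeds every power of $\log n$. Since $K=O(\kappa\log^2n)$, we can arrange $N\le\kappa M$. Also $\kappa\tau\ge1/M$, so

$$\Delta_n\le a_n^{1/2}+a_n^{q-1}+M^{-q}\to0.$$

As $\tau\le1$, both (K3) and (K4) hold.

It remains to show that $H(L)\to0$. If $M^{12}\le\kappa^{2/(q-2)}$, Hölder's inequality gives

$$H(L)\le(2L)^{1-2/q}\Lambda^{2/q}\le2(\kappa^{q-1}\Lambda)^{2/q}.$$

Otherwise $L\le M^{12(q-1)}=n^{o(1)}$, and the last condition of (M5a) applies.

These choices are asymptotic devices. Finding an acceptable candidate is a combinatorial search, and we make no claim about its computational cost or about small-sample performance.

**6. Example: a variance function with a zero.** Let $\beta$ be fixed, and let $g$ have a continuous positive derivative. Assume (M1) with bounded $q$th moments for some $q>2$, bounded predictors, and $\sum_i x_ix_i^T\ge cnI$. Let

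$$\sigma^2(\mu)=v(\mu)\,|\mu-g(\eta_0)|^\gamma,\qquad0\le\gamma\le1,$$

where $\log v$ has bounded variation, and $v$, $\eta_0$ and $\gamma$ are unknown. Put $w_i=\eta_i-\eta_0$. We impose two design conditions.

- If $\gamma>0$, the $l$th smallest $|w_i|$ is at least $cl/n$ for every $l$.
- If $\gamma=1$, then after a fixed linear change of coordinates $x_i=(y_i^T,w_i)^T$, with $\sum_iy_iy_i^T/|w_i|\ge c(n\log n)I$.

Both hold for an intercept and one equispaced covariate with nonzero slope, when $\eta_0$ lies within the range of the $\eta_i$ at distance at least $c/n$ from each of them.

COROLLARY 6.1. *In this setting,* (4.2) *holds for version* (a) *with the following tuning, which involves no unknown quantity. With $\ell=\log\log n$,*

$$V_n=\ell\log n,\quad T=\ell,\quad\delta=1/\log\ell,\quad\epsilon=1/\ell,\quad\tau=(\log n)^{-1/2},\quad L=\kappa^2M^{12}.$$

PROOF. The variation of $\log\sigma$ along the ordered means is $O(\log n)$, and (M1)–(M4) hold. Since $\sigma$ is bounded above, $\Sigma_n\ge c'nI$. For $\gamma<1$ this gives $\max_ih_i=O(n^{\gamma-1})$.

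For $\gamma=1$, use the inequality

$$\frac{(y_i^Tt_1+w_it_2)^2}{|w_i|}\ge\frac{(y_i^Tt_1)^2}{2|w_i|}-|w_i|t_2^2.$$

Together with $\Sigma_n\ge c'nI$, it gives $\Sigma_n\ge c''\operatorname{diag}\{(n\log n)I_{p-1},n\}$. The observation with the $l$th smallest $|w_i|$ therefore has $h_i=O\{1/(l\log n)+1/n\}$.

In either case $\Lambda=O\{(\log n)^{-q/2}\}$ and $H(n^{o(1)})\to0$. Since $\kappa=1+\ell$ and $L=n^{o(1)}$, conditions (M5a) and (K1)–(K4) follow, with $\Delta_n=O(\ell^3/\sqrt{\log n})$. □

For links with $g'>0$, the case $\gamma=0$ contains the setting of Chiou and Müller (1999). When $\gamma=1$, the reciprocal variance function is not integrable, and $p-1$ linear combinations of $\beta$ are estimated at rate $(n\log n)^{-1/2}$ with the oracle's limit law.

The range $\gamma\le1$ is the natural one. Suppose $\gamma>1$ in the equispaced design. The observation nearest the zero then has a nonvanishing share of $\sum_i\sigma_i^{-2}$, and hence nonvanishing leverage. The oracle itself then need not be asymptotically normal.

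**7. Proofs and auxiliary results.** Constants $C$ do not depend on $n$, and $n$ is taken to be large. We use the standard fact that $J\ge1$ affine functions on $\mathbb R^p$ have at most $C_pJ^p$ joint sign patterns, zero signs included.

LEMMA 7.1. *Assume* (M2) *and* (K1), *with $g$ strictly increasing. For $0<\lambda\le\log n$ there is an $s\in\mathcal S(\lambda)$ with $\max_i|\log(s_i/\sigma_i)|\le\lambda+\delta^2$. Moreover, for $e\le M=n^\epsilon\le n$,*

$$\log|\mathcal S(\delta^2)|\le CK/\delta^2,\qquad\log|\mathcal S(\log M)|\le C\kappa\epsilon^{-1}\log n.$$

PROOF. Run through the distinct means in increasing order. Start a new block whenever $f_n$ differs by more than $\lambda/2$ from its value at the start of the current block. On each block, use the multiple of $\lambda$ nearest to that starting value. The error is at most $\lambda$. Each jump is at most three times the corresponding increment of $f_n$, so the total variation is at most $3V_n$. As $g$ is increasing, this is a step function of $x_i^T\beta$.

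Linear indices induce at most $Cn^{2p}$ weak orderings of the design points. Given the ordering, $\log s$ is determined by its first value and a multiset of at most $k=\lceil3V_n/\lambda\rceil$ steps of size $\lambda$, each with a position and a sign. Thus

$$|\mathcal S(\lambda)|\le Cn^{2p}(4n/\lambda+1)\binom{2n+k}k.$$

For $\lambda=\delta^2$, the condition $N\le n$ gives $1/\lambda\le n$ and $k\le n$. The binomial coefficient is then at most $(3en/k)^k\le(en/V_n)^k$. For $\lambda=\log M$, bound it by $(2n+1)^k$. □

PROOF OF THEOREM 4.1. Take $\bar s\in\mathcal S(\delta^2)$ from Lemma 7.1 and put $e_i'=\sigma_ie_i/\bar s_i$. Uniformly in $i$,

$$Ee_i'=0,\qquad Ee_i'^2=1+O(\delta^2),\qquad Ee_i'^21\{|e_i'|>T/8\}=O(\delta^2). \tag{7.1}$$

Consider a nonrandom set $A$ and nonrandom functions $\phi_i$ with $|\phi_i|\le T^2$. By Hoeffding's inequality,

$$\Big|\sum_{i\in A\cap F}\phi_i(e_i')-\frac12\sum_{i\in A}E\phi_i(e_i')\Big|\le\frac{\delta|A|}{16}+m \tag{7.2}$$

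fails with probability at most $2\exp\{-\delta m/(8T^4)\}=2\exp\{-K/(8\delta^3)\}$. Hence, with probability tending to one, (7.2) holds simultaneously for any prescribed collection of $\exp(CK/\delta^2)$ choices of $(A,(\phi_i))$.

Partition $[-T/4,T/4]$ into $O(T/\delta^2)$ intervals of length at most $\delta^2$. Call these intervals and the two remaining half-lines *cells*. Compare $(\beta,\bar s)$ with an arbitrary $(b,s)$, in either order. For fixed $s$, the position of $v_i$ relative to any given number is constant in $b$ or determined by the sign of an affine function of $b$, because $g$ is continuous and strictly increasing. By Lemma 7.1, the vector $s$, the four sets and the cells containing the $v_i$ have at most $\exp(CK/\delta^2)$ joint configurations. Every use of (7.2) below depends only on this configuration.

By (7.1), both $E\psi_T(e_i')$ and $E\psi_T^2(e_i')-1$ are $O(\delta^2)$. Thus (7.2) shows that $(\beta,\bar s)$ is acceptable.

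Now let $(b,s)$ be any acceptable candidate, and take $(\beta,\bar s)$ as its rival. Then

$$r_i=\rho_ie_i'+\max(1,\rho_i)v_i.$$

On each of the four sets we bound one of the summands in (3.1), with a suitable sign, from below by a function $\phi_i(e_i')$ with mean at least $3\delta/4$.

On $A_1$, let $I_i$ be the cell containing $v_i$. Then

$$\psi_T^2(r_i)-1\ge\phi_i(e_i'):=\psi_T^2\{(1+\delta)\operatorname{dist}(-e_i',I_i)\}-1.$$

Put $G_i=\{|e_i'|\le T/8\}$. If $I_i$ is a half-line, the distance is at least $T/8$ on $G_i$, so $E\phi_i\ge1$. Otherwise fix $v\in I_i$. On $G_i$ no clipping occurs, and the distance is at least $|e_i'+v|-\delta^2$. Minimizing over $v$ and using (7.1) gives

$$E(e_i'+v)^21_{G_i}\ge Ee_i'^21_{G_i}-\frac{(Ee_i'1_{G_i})^2}{P(G_i)}=1-O(\delta^2).$$

Hence $E\phi_i\ge(1+\delta)^2\{1-O(\delta^2)\}-1\ge\delta$.

On $A_2$ we have $\psi_T(r_i)\ge\psi_T(\rho_ie_i'+\delta)$, which has mean $\delta+O(\delta^2)$. The set $A_3$ is treated in the same way with signs reversed.

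On $A_4$ we have

$$1-\psi_T^2(r_i)\ge1-\psi_T^2\{(1-2\delta)|e_i'|+\delta\}.$$

The mean of the right side is at least $1-\{1-\delta+O(\delta^2)\}^2\ge\delta$.

For each of the four sets, (3.1) and (7.2) now give

$$\frac{3\delta|A|}8-\frac{\delta|A|}{16}-m\le\frac{\delta|A|}8+m,$$

so $|A|\le11m/\delta$. Outside their union, $1-2\delta\le\rho_i\le1+\delta$ and $|v_i|\le\delta$. These inequalities imply (4.1). □

For the next three lemmas, assume (M1)–(M4), (K1) and (K2). We change coordinates so that $\Sigma_n=I$ and $h_i=\|d_i\|^2$. We condition on $F$ and the responses in $F$, on the event of Theorem 4.1. The errors outside $F$ keep their joint law, and all bounds are uniform over the conditioning.

Call $i$ *good* if (4.1) holds, and *bad* otherwise. Put $\varrho_i=\sigma_i/\hat s_i$. For good $i$, monotonicity and (M3) give $|x_i^T\tilde\beta-\eta_i|\le4\delta\sigma_i/g'(\eta_i)$. Therefore, uniformly over good $i$,

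$$\varrho_i=1+o(1),\qquad\tilde d_i=\{1+o(1)\}d_i. \tag{7.3}$$

The *core* consists of the good indices that are not among the $\lceil L\rceil$ with largest $h_i$.

LEMMA 7.2. *No core index is deleted, $\hat\Sigma=I+o(1)$, and every remaining index has $\|\tilde d_i\|^2\le2/L$.*

PROOF. The total leverage outside the core is at most $H(N)+H(L)=o(1)$. By (7.3), the core contributes $I+o(1)$ to $\sum\tilde d_i\tilde d_i^T$. A core index has $h_i\le H(L)/L$. As long as the whole core remains, its estimated leverage is thus $o(1/L)$. So no core index can be the first one of the core to be deleted, and $\hat\Sigma\ge\{1-o(1)\}I$.

Each remaining index satisfies $\tilde d_i\tilde d_i^T\le\hat\Sigma/L$. Summing separately over good and bad indices gives $\hat\Sigma\le\{1+o(1)\}I+(N/L)\hat\Sigma$. The assertions follow. □

LEMMA 7.3. *In version* (a), *assume bounded $q$th moments and* (K3). *There is a set $B^*$ of bad indices, fixed under the conditioning, such that $\varrho_i\le2M^4$ outside $B^*$ and*

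$$E\sum_{i\in B^*\setminus F}P_i\le C\kappa\epsilon^{-2},\qquad E\sum_{i\notin F}(1-P_i)\le C\kappa M^4=o(L).$$

PROOF. Take $s\in\mathcal S(\log M)$ from Lemma 7.1, so that $(2M)^{-1}\le s_i/\sigma_i\le2M$. Let $B^*=\{i:s_i>M^3\hat s_i\}\in\mathcal B$. Then $\varrho_i\le2M^4$ outside $B^*$, and $\varrho_i\ge M^2/2$ on $B^*$. In particular, $B^*$ consists of bad indices and $|B^*|\le N$.

For good $i$, Chebyshev's inequality gives $EZ_i\le M^{-2}$. For $i\in B^*\setminus F$, the event $Z_i=0$ confines $e_i$ to an interval of length at most $8/M\le1$. If $e_i^\circ$ is an independent copy of $e_i$, Hölder's inequality gives

$$2=E(e_i-e_i^\circ)^2\le1+C\,P(|e_i-e_i^\circ|>1)^{1-2/q}\le1+C(2EZ_i)^{1-2/q}.$$

Thus $EZ_i\ge c_0$ for these indices, with a constant $c_0>0$.

Let $\pi_i$ be the fraction of the weight on sets containing $i$ when $i$ is visited. The update (3.2) multiplies the total weight by

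$$1-\pi_i+\pi_i\,\frac{1+MP_iZ_i}{1+1/M}.$$

There are three cases.

- If $i$ does not pass, this factor is at most $\exp\{-1/(2M^3)\}$.
- If $i$ passes and is good, its expectation given the past is at most one.
- If $i$ passes and is bad, it is at most $1+M\pi_i\le e^{1/M}$.

Let $\bar W$ be the final total weight and $D=\sum_{i\notin F}(1-P_i)$. Iterating conditional expectations gives $E\bar We^{D/(2M^3)}\le|\mathcal B|e^{N/M}$. By Jensen's inequality, Lemma 7.1 and (K3),

$$E\log\bar W+\frac{ED}{2M^3}\le\log|\mathcal B|+\frac NM\le C\kappa\epsilon^{-1}\log n. \tag{7.4}$$

Since $\bar W\ge W(\emptyset)=1$ and $\epsilon^{-1}\log n\le\log^2n\le M$, the bound on $ED$ follows. Also,

$$\log\bar W\ge\log W(B^*)\ge(\log M)\sum_{i\in B^*\setminus F}P_iZ_i-N/M.$$

The variable $P_i$ is independent of $Z_i$, so $EP_iZ_i\ge c_0EP_i$ in this sum. Substituting into (7.4) and dividing by $\log M=\epsilon\log n$ proves the first bound. □

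LEMMA 7.4. *Use version* (a) *under the assumptions of Lemma* 7.3, *version* (b) *under* (M5b), *or version* (c) *under* (M5c). *In the last two cases put $\Delta_n=0$. Let $\xi=\sum_id_ie_i$. If $R=R_n\ge1$ and $R^2\max_ih_i\to0$, then*

$$\sup_{\|t\|\le R}\|U^*(\beta+t)-\xi+t\|=o_p(R)+O_p(\Delta_n).$$

PROOF. Since $\sum_id_id_i^T=I$, it suffices to bound

$$\sum_{i\notin F}\{u_i(\beta+t)-d_ie_i+d_id_i^Tt\}$$

and to add the corresponding bound for the other half. All sums below are over $i\notin F$. In versions (b) and (c), put $B^*=\emptyset$.

We first note that

$$E\sum h_i1\{i\text{ is bad or }\chi_i=0\}\to0. \tag{7.5}$$

Indeed, bad and deleted indices lie outside the core. In version (a), those that fail to pass contribute at most $H(L)+pP(D>L)=o(1)$. In version (c), every good index has $\hat s_i\ge\sigma_-/2$.

Next,

$$\sum h_iP\{\sqrt{h_i}(|e_i|+1)>\tau/2\}\to0. \tag{7.6}$$

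By Markov's inequality, this sum is at most $C\Lambda\tau^{2-q}$ in version (a), and at most $H(L)+C/(L\tau^2)$ in version (b). It vanishes in version (c).

Finally, Lemma 7.2 gives $\|u_i(b)\|\le2\tau\chi_i$ when $\tau$ is finite. In version (a), Lemma 7.3 therefore yields

$$\sum_{i\in B^*}\sup_b\|u_i(b)\|=O_p(\kappa\tau\epsilon^{-2}). \tag{7.7}$$

*Increments.* By (M3), uniformly in $i$ and $\|t\|\le R$,

$$g\{x_i^T(\beta+t)\}-\mu_i=\{1+o(1)\}\sigma_id_i^Tt,\qquad d_i^Tt=o(1).$$

Suppose $i$ is good, $\chi_i=1$ and $\sqrt{h_i}(|e_i|+1)\le\tau/2$. Then no clipping occurs in (3.3), and

$$u_i(\beta+t)-u_i(\beta)=-\{1+o(1)\}d_id_i^Tt.$$

For any other good index, the increment has norm at most $2h_iR$. By (7.5) and (7.6), the good increments sum to $-\sum d_id_i^Tt+o_p(R)$, uniformly in $t$.

In versions (a) and (c), a bad index outside $B^*$ with $\chi_i=1$ has $\varrho_i\le\bar\varrho$. Here $\bar\varrho=2M^4$ in version (a), and $\bar\varrho=2\sigma_+/\sigma_-$ in version (c). In both cases $\bar\varrho^2N/L\to0$. The increments of these indices have total norm at most

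$$CR\bar\varrho L^{-1/2}\sum_{i\text{ bad}}\sqrt{h_i}\le CR\bar\varrho\sqrt{pN/L}=o(R).$$

In version (b), the bound on $\sup g'/\inf g'$ shows that each increment has norm at most $C\chi_i\|\tilde d_i\|^2R$. The bad indices thus contribute $O(RN/L)=o(R)$.

*The score at $\beta$, versions (a) and (c).* Put $u_i^0=\chi_i\varrho_i\tilde d_ie_i1\{i\notin B^*\}$. The coefficient of $e_i$ depends only on earlier observations, so the $u_i^0-d_ie_i$ are martingale differences. By (7.3), (7.5) and Lemma 7.2,

$$E\Big\|\sum(u_i^0-d_ie_i)\Big\|^2\le o(1)+C\bar\varrho^2N/L\to0.$$

In version (c), $u_i(\beta)=u_i^0$. In version (a), for $i\notin B^*$,

$$\|u_i(\beta)-u_i^0\|\le\|u_i^0\|1\{\|u_i^0\|>\tau/2\}\le(\tau/2)^{1-q}\|u_i^0\|^q.$$

The expectations of these terms sum to at most $C(\Lambda+NM^{4q}L^{-q/2})\tau^{1-q}\le C\Delta_n$. The indices in $B^*$ are covered by (7.7).

*The score at $\beta$, version (b).* The vectors $u_i(\beta)-d_ie_i$ are independent, and they have mean zero by symmetry. Their second moments are at most $C(\tau^2+h_i)$ for bad indices, and at most $Ch_i$ for good ones. On the core, $c_i\ge\tau\sqrt L\to\infty$, so (7.3) and uniform integrability make the second moments $o(h_i)$ uniformly. Their sum is $O\{N\tau^2+H(L)\}+o(1)\to0$. □

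PROOF OF THEOREM 4.2 AND COROLLARY 4.1. Suitable tuning sequences were constructed in Section 5. Since $\max_ih_i\le H(L)\to0$, uniform integrability gives Lindeberg's condition, and $\xi\to_DN_p(0,I)$.

Apply Lemma 7.4 with a fixed large $R$. With limiting probability arbitrarily close to one, $t^TU^*(\beta+t)<0$ for all $\|t\|=R$. The concave function with gradient $U^*$ then attains its maximum inside this ball around $\beta$, and $U^*$ has no zero outside the ball. Evaluating the expansion at a zero gives $\hat\beta^*-\beta=\xi+o_p(1)$, which is (4.2). The corollary follows from Lemma 7.2. □

PROOF OF THEOREM 4.3. It suffices to consider an arbitrary sequence of models from the class. On $\mathcal P_n$ we have $\Lambda\le C\nu^{1-q/2}$ and $H(u)\le C_0\lceil u\rceil/\nu$.

Thus (4.3) implies (M5a). If $\alpha=1$ and $V_n=o(n)$, then $K=o(n)$ and $H(K)\to0$. The tuning of Section 5 can be based on these bounds alone. Parts (i) and (iii) follow from Theorem 4.2.

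For (ii), use version (a) with $T$ and $\delta$ as in Corollary 6.1, a small constant $\epsilon$, and

$$L=\nu/M,\qquad\tau=\nu^{-1/2}(\nu/\kappa)^{1/q}.$$

Since $\kappa\le2\nu^{1-c}$, we can choose $\epsilon$ so that $\kappa M^{13+5q}\le\nu$ for large $n$. Then (K1)–(K3) hold; in particular $\Lambda\tau^{2-q}\le C(\kappa/\nu)^{1-2/q}\to0$. Moreover,

$$\Delta_n\le C\sqrt\nu\,(\kappa/\nu)^{1-1/q}\le CR_n^*=o(\sqrt\nu).$$

Take any $R_n$ with $R_n/R_n^*\to\infty$ and $R_n=o(\sqrt\nu)$. Lemma 7.4 and the preceding concavity argument show that $\|\Sigma_n^{1/2}(\hat\beta^*-\beta)\|\le R_n$ with probability tending to one. The ratio $R_n/R_n^*$ may diverge arbitrarily slowly, which proves (ii). □

PROOF OF THEOREM 4.4. For $i\le\nu$, let $t_i=i/\nu$ and $x_i=(1,t_i,\dots,t_i^{p-1})^T$. For $i>\nu$, let $x_i=0$ and $Y_i\sim N(0,1)$. Then $\nu^{-1}\sum_ix_ix_i^T\to G$, where $G$ is positive definite and $G_{11}=1$. Consider

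$$\beta(\theta)=(1+\theta,1,0,\dots,0)^T,\qquad|\theta|\le1.$$

The first $\nu$ means are positive and strictly increasing. Hence, for each $\theta$, any assignment of variances to these observations comes from a variance function. Write $Y_i'=Y_i-1-t_i$, which has mean $\theta$.

*Parts* (i) *and* (ii). We adapt the two-point argument for Huber's contamination model [see Chen, Gao and Ren (2018)] so that every observation has the correct mean. Suppose first that, along a subsequence,

$$\pi:=\frac{V_n}{13\nu\log n}\to0,\qquad\nu\pi\to\infty.$$

Put $z=\pi^{-1/q}$, $\theta_0=0$ and $\theta_1=\pi z=\pi^{1-1/q}$. Let $J_0$ and $J_1$ be the laws on $\{-\nu^2,\nu^2\}$ with means $-z$ and $2\theta_1$. Define

$$\begin{aligned}
Q_0&=N(0,1),&S_0&=\tfrac12N(z,1)+\tfrac12J_0,\\
Q_1&=(1-\pi)N(0,1)+\pi N(z,1),&S_1&=\tfrac12N(0,1)+\tfrac12J_1.
\end{aligned}$$

Both $Q_j$ and $S_j$ have mean $\theta_j$. The variance of $Q_j$ tends to one, and that of $S_j$ is asymptotic to $\nu^4/2$. The standardized $q$th moments of all four laws are bounded by a constant depending on $q$, because $\pi z^q=1$ and $z=O(\sqrt\nu)$.

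Define $\vartheta$ by $\vartheta/2=(1-\vartheta)\pi$. Under hypothesis $j$, put $\beta=\beta(\theta_j)$. Independently for each $i\le\nu$, assign to $Y_i'$ the law $S_j$ with probability $\vartheta$, and the law $Q_j$ otherwise. This defines a prior on models.

With prior probability tending to one, at most $3\nu\pi$ observations receive $S_j$. Each adds at most $4\log\nu$ to the variation of $\log\sigma$, so this variation is at most $V_n$. Also $\Sigma_n/\nu\to G$ in prior probability, which gives $h_i\le C_0/\nu$. Both priors therefore give probability tending to one to $\mathcal P_n$.

By the choice of $\vartheta$, the normal components of the two mixtures $(1-\vartheta)Q_j+\vartheta S_j$ coincide. The total variation distance between the two marginal laws of the sample is thus at most

$$\nu\,d_{TV}(J_0,J_1)=\frac{z+2\theta_1}{2\nu}\to0. \tag{7.8}$$

Suppose (4.3) fails. Passing to a subsequence and decreasing $V_n$, we may assume that $V_n$ is a constant multiple of $\nu^{(q-2)/(2q-2)}\log n$. The construction then applies, and $\sqrt\nu\,\theta_1$ is a positive constant. For a uniformly oracle efficient estimator, $\sqrt\nu(\hat\beta_1-1)$ would have normal limits with different means under the two marginal laws. This contradicts (7.8) and proves (i).

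For (ii), the construction applies along any subsequence with $R_n^*\ge2$. By (7.8), under one of the two marginal laws, $|\hat\beta_1-\beta_1|\ge\theta_1/2$ with probability at least $1/2-o(1)$. Since $\sqrt\nu\,\theta_1\asymp R_n^*$ and $\Sigma_n/\nu\to G$, the bound follows.

Where $R_n^*<2$, use standard normal errors with $\theta=0$ and $\theta=\nu^{-1/2}$. These two laws have total variation distance less than $1/2$, and the same argument applies.

*Part* (iii). Along a subsequence, $V_n\ge n/l$ for a fixed integer $l$. Divide the observations into consecutive blocks of length $l$; a final incomplete block is asymptotically negligible. Use normal errors, and let the standard deviation $\varsigma$ of each block be $1$ or $2$, independently and with equal probabilities. All resulting models belong to both $\mathcal P_n^b$ and $\mathcal P_n^c$. In prior probability, $\Sigma_n/n\to(5/8)G$.

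After mixing, the blocks of $Y'$ form an independent sample from a smooth location family in $\theta$. Its score is the conditional expectation, given the block, of $\sum_i(Y_i'-\theta)/\varsigma^2$. Since the block does not determine $\varsigma$, the Fisher information per observation is some $I_*<E\varsigma^{-2}=5/8$.

Let $\hat\beta$ be uniformly oracle efficient, and let $\hat\theta$ be the first coordinate of $G\{\hat\beta-\beta(0)\}$. Under the mixture,

$$\sqrt n(\hat\theta-\theta_n)\to_DN(0,8/5)\qquad\text{for every }\theta_n=O(n^{-1/2}).$$

Thus $\hat\theta$ is regular. By the convolution theorem [van der Vaart (1998), Theorem 8.8], the limit law of a regular estimator in a model that is differentiable in quadratic mean has variance at least the inverse information. Here that bound is $1/I_*>8/5$, a contradiction. □
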